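\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\toD}{\xrightarrow{D}}
\newcommand{\B}{\mathcal{B}}

\title{Learn-As-you-GO (LAGO) Trials: Consistency and Asymptotic Normality From One Linear Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Learn-As-you-GO (LAGO) trial, the outcomes of early stages determine the intervention package given in later stages, so the pooled data are dependent. For continuous outcomes under a generalized linear model, \citet{bing2023} proved that the usual estimator of the intervention effects is nevertheless consistent and asymptotically normal, with the sandwich variance. This article gives a short proof of their result. One use of the scalar Mean Value Theorem in each center turns the estimating equations into an exact linear system, whose matrix is bounded below by a multiple of the Gram matrix of the design. Both conclusions then follow from the classical Central Limit Theorem and Slutsky's Theorem. The proof needs no empirical process theory, uniform law of large numbers, coupling, martingale theory or second derivatives. It treats any fixed number of stages at once and allows unbounded outcomes with finite variance.
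\end{abstract}

\section{Introduction}

Public health interventions often have several components, and the right dose of each is seldom known when a trial begins. The Learn-As-you-GO (LAGO) design lets investigators revise the doses after each stage and still use all outcomes in the final analysis; \citet{spiegelman2026} give an overview. Because later packages are functions of earlier outcomes, that analysis needs its own justification.

\citet{nevo2021} supplied one for binary outcomes and logistic regression, by a coupling argument. \citet{bing2023} treated continuous outcomes under a Generalized Linear Model (GLM) with a general link. Their main theorem states that the final estimator has the same normal limit as if the limiting packages had been fixed in advance. They first prove consistency, by showing that the estimating function converges uniformly. This takes a five-term decomposition, Donsker classes and counterfactual errors. They then prove that the derivative of the estimating function converges, and split the score into three further terms. The later work of \citet{bing2025} on power goals obtains its asymptotics by checking the hypotheses of these two papers.

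A different route is the theory of nonlinear least squares under adaptive designs \citep{lai1994,freise2019}. It has the same two parts: a consistency proof that controls a random function uniformly in the parameter, and an expansion involving second derivatives. It also relies on limit theorems for martingales.

This article proves the theorem of \citet{bing2023} without either part. The estimating function is a sum of weights times residuals. We linearize only the residuals, and leave the weights evaluated at the estimator. This has two consequences:
1) since the link is monotone, the resulting matrix is positive definite wherever the estimator lies, so no preliminary consistency proof is needed; and
2) since all patients in a center share one weight, the weight factors out of that center's sum of errors, so its dependence on the data does no harm.

The ingredients have precedents. For the identity link, our linear system is the normal equations, the starting point of \citet{lai1982}. \citet{chen1999} used monotonicity of the link to compare a quasi-likelihood equation with least squares, and so proved strong consistency under adaptive designs. The corresponding matrix bound is standard for generalized linear bandits \citep{filippi2010}. The closest calculation we know is equation (3.3) of \citet{freise2019}. They rearrange the least squares equations in a similar way, but move the weights of the errors to the true parameter, which leaves a remainder to be bounded. Reducing an estimator to finitely many sample means is classical \citep{ferguson1958}, and the independence of errors across stages underlies the error replacement of \citet{bing2023}. Our contribution is to show that, in a LAGO trial, these observations make up the entire proof.

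Section~\ref{sec:setting} states the assumptions and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:asy} contains the theorems and their complete proofs. Section~\ref{sec:test} covers variance estimation for tests and confidence bands, and Section~\ref{sec:disc} discusses the scope of the argument. Two appendices give complements that Section~\ref{sec:asy} does not use.

\section{Setting, notation, and assumptions}\label{sec:setting}

The trial has a fixed number $K\ge2$ of stages and a fixed number $m$ of centers. Each center belongs to one stage, and we number the centers $j=1,\dots,m$ across all stages. Center $j$ has fixed characteristics $z_j$ and a nonrandom number $n_j$ of patients, with outcomes $Y_{ij}$, $i=1,\dots,n_j$. Limits are taken as $n=\sum_j n_j\to\infty$, with $n_j/n\to\alpha_j>0$.

The package recommended to center $j$ is $X_j$. It is fixed in stage 1 and may depend on earlier data in later stages. The package actually delivered is $A_j=h_j(X_j)$, for a continuous deterministic function $h_j$. Write
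\[
W_j=(1,A_j^T,z_j^T)^T\in\mathbb{R}^d
\]
for the regressor of center $j$. The dependence of these variables on $n$ is left out of the notation. The parameter $\beta=(\beta_0,\beta_1^T,\beta_2^T)^T$ ranges over $\B\subset\mathbb{R}^d$ and has true value $\beta^*\in\B$.

\begin{assu}\label{a:mean}
$E(Y_{ij}\mid A_j,X_j)=\mu(W_j^T\beta^*)$, where $\mu=g^{-1}$ and the link $g$ is continuously differentiable.
\end{assu}

\begin{assu}\label{a:learn}
Given the recommendations for a stage, the actual packages and outcomes of that stage are independent of the actual packages and outcomes of the earlier stages.
\end{assu}

\begin{assu}\label{a:conv}
Each $X_j$ converges in probability to a constant $x_j$.
\end{assu}

By continuity of $h_j$, Assumption~\ref{a:conv} gives $W_j\toP w_j=(1,a_j^T,z_j^T)^T$, where $a_j=h_j(x_j)$.

\begin{assu}\label{a:compact}
$\B$ is compact.
\end{assu}

\begin{assu}\label{a:err}
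Given the recommendations for a stage, the errors $\epsilon_{ij}=Y_{ij}-\mu(W_j^T\beta^*)$ of that stage are independent, and $\epsilon_{ij}$ has a distribution $F_j$ that depends only on $z_j$. This distribution has mean $0$ and finite variance $\sigma_j^2=\sigma^2(z_j)$.
\end{assu}

\begin{remark}
These are Assumptions 1--5 of \citet{bing2023}, written for $K$ stages, without their requirements that $g$ have a second derivative and that the outcomes be bounded. Assumption~\ref{a:err} spells out two points on which their Appendix B.2 relies. First, errors within a stage are conditionally independent, as their use of the i.i.d.\ Central Limit Theorem requires. Such independence is explicit in \citet{nevo2021} and in Assumption 6 of \citet{bing2025}. Second, neither the recommended nor the actual packages affect the error distribution, which is what makes their leading score terms from different stages independent.
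\end{remark}

\section{Estimating $\beta$}\label{sec:est}

The estimator $\hat\beta$ solves the generalized estimating equations with an independence working correlation \citep{liang1986},
\begin{equation}\label{eq:ee}
0=U(\beta)=\frac1n\sum_{j=1}^m\mu'(W_j^T\beta)\,W_j\sum_{i=1}^{n_j}\bigl\{Y_{ij}-\mu(W_j^T\beta)\bigr\}.
\end{equation}
With $\eta_j=w_j^T\beta^*$, define
\[
J=\sum_{j=1}^m\alpha_j\,\mu'(\eta_j)^2\,w_jw_j^T,
\qquad
V=\sum_{j=1}^m\alpha_j\,\sigma_j^2\,\mu'(\eta_j)^2\,w_jw_j^T .
\]
Since $\mu'(\eta_j)w_j$ is the gradient of $g^{-1}(w_j^T\beta)$ at $\beta^*$, these are the matrices $J(\beta^*)$ and $V(\beta^*)$ of \citet{bing2023}.

Their theorem presupposes that the estimating function, the estimator and the limiting variance are defined. We make the same three standing assumptions, in the following precise form.
\begin{itemize}
\item[(a)] For each $j$, $\mu$ is differentiable on an open interval $I_j$ containing $\{w_j^T\beta:\beta\in\B\}$. For the identity, log, logit and probit links, one can take $I_j=\mathbb{R}$.
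\item[(b)] $\hat\beta$ is a $\B$-valued random vector that solves (\ref{eq:ee}) with probability tending to one. If there are several solutions, any of them may be chosen.
\item[(c)] $J$ is invertible.
\end{itemize}
Appendix~\ref{app:exist} shows that a solution exists with probability tending to one if $\beta^*$ is interior to $\B$.

Differentiating $g(\mu(t))=t$ gives $g'(\mu(t))\,\mu'(t)=1$. Thus $\mu'$ is continuous and never zero on $I_j$, and so has constant sign there. In particular, (c) says exactly that $w_1,\dots,w_m$ span $\mathbb{R}^d$.

\section{Asymptotic properties of $\hat\beta$}\label{sec:asy}

For $K=2$, the two theorems below give Theorems 1 and 2 of \citet{bing2023}. For $K>2$ they give the extension in Appendix D of that paper. For symmetric matrices, $M\succeq N$ means that $M-N$ is positive semidefinite.

\begin{thm}[Consistency]\label{thm:cons}
Under Assumptions \ref{a:mean}--\ref{a:err} and (a)--(c), $\sqrt n(\hat\beta-\beta^*)=O_P(1)$. In particular, $\hat\beta\toP\beta^*$.
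\end{thm}

\begin{proof}
\emph{The errors.} Errors from earlier stages are functions of the earlier actual packages and outcomes. Condition on these errors and on the recommendations for stage $k$. By Assumptions \ref{a:learn} and \ref{a:err}, the conditional distribution of the stage $k$ errors is a product of copies of the $F_j$, which is not random. By induction on $k$, all $n$ errors are therefore independent, with $\epsilon_{ij}\sim F_j$. The sums $S_j=n^{-1/2}\sum_{i=1}^{n_j}\epsilon_{ij}$ are then independent, and the i.i.d.\ Central Limit Theorem gives
\begin{equation}\label{eq:clt}
(S_1,\dots,S_m)\toD(Z_1,\dots,Z_m),\qquad Z_j\sim N(0,\alpha_j\sigma_j^2)\text{ independent}.
\end{equation}

\emph{The identity.} Choose a compact interval $T_j\subset I_j$ whose interior contains the compact set $\{w_j^T\beta:\beta\in\B\}$. Since $W_j\toP w_j$ and $\B$ is bounded, with probability tending to one we have $W_j^T\beta\in T_j$ for all $j$ and all $\beta\in\B$, and also $U(\hat\beta)=0$. It suffices to argue on this event.

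Put $\hat\eta_j=W_j^T\hat\beta$. The Mean Value Theorem gives a point $\xi_j$ between $\hat\eta_j$ and $W_j^T\beta^*$ such that
\[
Y_{ij}-\mu(\hat\eta_j)=\epsilon_{ij}-\mu'(\xi_j)\,W_j^T(\hat\beta-\beta^*).
\]
(The slope $\mu'(\xi_j)$ is measurable: it is a difference quotient, or $\mu'(\hat\eta_j)$ if the endpoints coincide.) Substituting into $U(\hat\beta)=0$ yields
\begin{equation}\label{eq:key}
\underbrace{\Bigl(\sum_{j=1}^m\frac{n_j}{n}\,\mu'(\hat\eta_j)\,\mu'(\xi_j)\,W_jW_j^T\Bigr)}_{M_n}\,\sqrt n(\hat\beta-\beta^*)
=\underbrace{\sum_{j=1}^m\mu'(\hat\eta_j)\,W_j\,S_j}_{R_n}.
\end{equation}

\emph{The bound.} On the compact interval $T_j$, the function $\mu'$ is continuous, nonzero and of one sign. Hence there is a constant $c>0$ with $\mu'(s)\mu'(t)\ge c$ for all $j$ and all $s,t\in T_j$, and
\begin{equation}\label{eq:bound}
M_n\succeq c\,G_n,\qquad\text{where}\quad G_n=\sum_{j=1}^m\frac{n_j}{n}W_jW_j^T\ \toP\ G=\sum_{j=1}^m\alpha_jw_jw_j^T.
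\end{equation}
The $w_j$ span $\mathbb{R}^d$, so $G$ is positive definite. Thus $M_n$ is invertible with probability tending to one, and $M_n^{-1}=O_P(1)$. Also $R_n=O_P(1)$, because $\mu'$ is bounded on $T_j$ and $W_j$ and $S_j$ are $O_P(1)$. Therefore $\sqrt n(\hat\beta-\beta^*)=M_n^{-1}R_n=O_P(1)$.
\end{proof}

The limiting distribution comes from the same identity.

\begin{thm}[Asymptotic Normality]\label{thm:an}
Under Assumptions \ref{a:mean}--\ref{a:err} and (a)--(c),
\[
\sqrt n(\hat\beta-\beta^*)\toD N\bigl(0,\,J^{-1}VJ^{-1}\bigr).
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:cons} and $W_j\toP w_j$, both $\hat\eta_j$ and $W_j^T\beta^*$ converge in probability to $\eta_j$. Since $\xi_j$ lies between them and $\mu'$ is continuous, $\mu'(\hat\eta_j)$ and $\mu'(\xi_j)$ converge in probability to $\mu'(\eta_j)$. By (\ref{eq:clt}) and Slutsky's Theorem,
\[
M_n\toP J,\qquad R_n\toD\sum_{j=1}^m\mu'(\eta_j)\,w_j\,Z_j\sim N(0,V),
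\]
and so $\sqrt n(\hat\beta-\beta^*)=M_n^{-1}R_n\toD N(0,J^{-1}VJ^{-1})$.
\end{proof}

The coefficients $\mu'(\hat\eta_j)W_j$ in $R_n$ may depend on every outcome in the trial. Slutsky's Theorem permits this, since it asks only that they converge in probability to constants.

\section{Hypothesis testing and confidence bands}\label{sec:test}

The variance estimator of \citet{bing2023} is $\hat\Sigma=\hat J^{-1}\hat V\hat J^{-1}$, where
\[
\hat J=\sum_{j=1}^m\frac{n_j}{n}\,\mu'(\hat\eta_j)^2\,W_jW_j^T,\qquad
\hat V=\sum_{j=1}^m\mu'(\hat\eta_j)^2\,W_jW_j^T\;\frac1n\sum_{i=1}^{n_j}\bigl\{Y_{ij}-\mu(\hat\eta_j)\bigr\}^2 .
\]
Theorem~\ref{thm:cons} gives $\hat J\toP J$ and $\Delta_j=\mu(\hat\eta_j)-\mu(W_j^T\beta^*)\toP0$. By the weak law of large numbers,
\[
\frac1n\sum_{i=1}^{n_j}\bigl\{Y_{ij}-\mu(\hat\eta_j)\bigr\}^2
=\frac1n\sum_{i=1}^{n_j}\epsilon_{ij}^2-\frac{2\Delta_jS_j}{\sqrt n}+\frac{n_j}{n}\Delta_j^2\ \toP\ \alpha_j\sigma_j^2 .
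\]
Hence $\hat\Sigma\toP J^{-1}VJ^{-1}$. If all $\sigma_j^2>0$, this limit is positive definite, and Theorem~\ref{thm:an} gives
\[
n(\hat\beta-\beta^*)^T\hat\Sigma^{-1}(\hat\beta-\beta^*)\toD\chi^2_d ,
\]
along with the corresponding limit for any subvector of $\beta$. These limits justify the Wald test of $H_0:\beta_1=0$ and the Scheff\'e confidence bands for the mean outcome in Sections 5 and 6 of \citet{bing2023}.

\section{Discussion}\label{sec:disc}

The proof uses two features of the LAGO model. The mean is a monotone function of a linear predictor, so its tangent and secant slopes have the same sign. This gives the bound (\ref{eq:bound}), which replaces the usual consistency argument. In addition, the number of centers is fixed, so the noise enters (\ref{eq:key}) through only $m$ sums of independent errors. Adaptation affects the coefficients of these sums but not their joint distribution.

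The same features limit the argument. If the number of centers grew with $n$, or if the package were adapted for each patient, $R_n$ would have a growing number of terms and Slutsky's Theorem would not suffice. Random center effects would violate Assumption~\ref{a:err}. These settings also lie outside the theorem of \citet{bing2023}. The requirement that the error distribution be free of the package is less essential, as Appendix~\ref{app:dep} shows.

\appendix

\section{Existence of a solution and identification}\label{app:exist}

We keep the notation of Section~\ref{sec:asy}, and work on the event that $W_j^T\beta\in T_j$ for all $j$ and all $\beta\in\B$.

\begin{prop}
Under Assumptions \ref{a:mean}--\ref{a:err}, (a) and (c), if $\beta^*$ is interior to $\B$, then (\ref{eq:ee}) has a solution in $\B$ with probability tending to one.
\end{prop}

\begin{proof}
Let $\bar Y_j$ be the mean outcome in center $j$, and let $\tilde\beta$ be any minimizer over $\B$ of
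$Q(\beta)=\sum_j(n_j/n)\{\bar Y_j-\mu(W_j^T\beta)\}^2$. By the Mean Value Theorem and the choice of $c$,
\begin{align*}
c\,(\tilde\beta-\beta^*)^TG_n(\tilde\beta-\beta^*)
&\le\sum_j\frac{n_j}{n}\bigl\{\mu(W_j^T\tilde\beta)-\mu(W_j^T\beta^*)\bigr\}^2\\
&\le2Q(\tilde\beta)+2Q(\beta^*)\le4Q(\beta^*)=4\sum_j\frac{S_j^2}{n_j}\toP0 .
\end{align*}
Since $G_n\toP G$, which is positive definite, with probability tending to one every minimizer is interior to $\B$. The gradient of $Q$, which is $-2U$, vanishes at such a point.
\end{proof}

For consistency, \citet{bing2023} require that $\beta^*$ be the only zero in $\B$ of
\[
u(\beta)=\sum_j\alpha_j\,\mu'(w_j^T\beta)\,w_j\bigl\{\mu(w_j^T\beta^*)-\mu(w_j^T\beta)\bigr\},
\]
and refer to the literature for when this holds. The next result shows that (c) implies their condition, and that (\ref{eq:key}) gives consistency under their condition alone.

\begin{prop}
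Under Assumptions \ref{a:mean}--\ref{a:err}, (a) and (b), condition (c) implies that $\beta^*$ is the only zero of $u$ in $\B$. If $\beta^*$ is the only such zero, then $\hat\beta\toP\beta^*$, whether or not (c) holds.
\end{prop}

\begin{proof}
Let $q(\beta)=(\beta-\beta^*)^TG(\beta-\beta^*)$. The Mean Value Theorem gives $(\beta^*-\beta)^Tu(\beta)\ge c\,q(\beta)$ on $\B$. Conversely, $q(\beta)=0$ forces $w_j^T\beta=w_j^T\beta^*$ for all $j$, and so $u(\beta)=0$. Thus $u$ and $q$ have the same zeros in $\B$, which proves the first claim.

The derivations of (\ref{eq:key}), (\ref{eq:bound}) and $R_n=O_P(1)$ did not use (c). As $\B$ is bounded, they give
\[
c\,(\hat\beta-\beta^*)^TG_n(\hat\beta-\beta^*)\le n^{-1/2}(\hat\beta-\beta^*)^TR_n\toP0,
\]
and hence $q(\hat\beta)\toP0$. If the continuous function $q$ vanishes on the compact set $\B$ only at $\beta^*$, this implies $\hat\beta\toP\beta^*$.
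\end{proof}

\section{Extension to errors that depend on the intervention}\label{app:dep}

Section~\ref{sec:asy} uses Assumption~\ref{a:err} only to obtain (\ref{eq:clt}). That limit can also be reached by conditioning on one stage at a time, a standard device for batched experiments \citep[see, e.g.,][]{zhang2020}.

\begin{prop}\label{prop:dep}
Replace Assumption~\ref{a:err} by the following. Given the recommendations for a stage, the errors of that stage are independent, have mean $0$ and are bounded by a fixed constant, and $\epsilon_{ij}$ has variance $v_j(A_j)$ for a continuous function $v_j$. Then Theorems \ref{thm:cons} and \ref{thm:an} hold with $\sigma_j^2=v_j(a_j)$.
\end{prop}

\begin{proof}
Fix real numbers $t_1,\dots,t_m$. Let $C_k$ be the set of stage $k$ centers, and put
\[
L_k=\sum_{j\in C_k}t_jS_j,\qquad \phi_k=\exp\Bigl(-\frac12\sum_{j\in C_k}t_j^2\alpha_j\sigma_j^2\Bigr).
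\]
Let $\mathcal H_k$ be generated by the stage $k$ recommendations and the earlier actual packages and outcomes. For $j\in C_k$, Assumption~\ref{a:learn} and Taylor's formula give
\[
E\bigl(e^{\mathrm{i}t_j\epsilon_{ij}/\sqrt n}\mid\mathcal H_k\bigr)=e^{-t_j^2v_j(A_j)/(2n)}+O(n^{-3/2}),
\]
with a nonrandom constant in the remainder. The stage $k$ errors are independent given $\mathcal H_k$. Multiplying at most $n$ factors of modulus at most one, we get
\[
E\bigl(e^{\mathrm{i}L_k}\mid\mathcal H_k\bigr)=\exp\Bigl(-\frac12\sum_{j\in C_k}t_j^2\,\frac{n_j}{n}\,v_j(A_j)\Bigr)+O(n^{-1/2})\toP\phi_k .
\]
Since $L_1,\dots,L_{k-1}$ are $\mathcal H_k$-measurable, bounded convergence gives
\[
\bigl|Ee^{\mathrm{i}(L_1+\dots+L_k)}-\phi_k\,Ee^{\mathrm{i}(L_1+\dots+L_{k-1})}\bigr|
\le E\bigl|E(e^{\mathrm{i}L_k}\mid\mathcal H_k)-\phi_k\bigr|\to0 .
\]
By induction, $E\exp(\mathrm{i}\sum_jt_jS_j)\to\phi_1\cdots\phi_K$, and (\ref{eq:clt}) follows from L\'evy's Continuity Theorem. The rest of Section~\ref{sec:asy} is unchanged.
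\end{proof}

Binary outcomes under logistic regression meet the hypothesis of Proposition~\ref{prop:dep}, with $\sigma_j^2=\mu'(\eta_j)$. The logistic score is (\ref{eq:ee}) without the factor $\mu'(W_j^T\beta)$. For its solution, (\ref{eq:key}) holds with $1$ in place of $\mu'(\hat\eta_j)$, and (\ref{eq:bound}) holds because $\mu'$ has a positive minimum on each $T_j$. The limit of $M_n$ and the limiting variance of $R_n$ then both equal $\mathcal I=\sum_j\alpha_j\mu'(\eta_j)w_jw_j^T$. Hence $\sqrt n(\hat\beta-\beta^*)\toD N(0,\mathcal I^{-1})$, which recovers Theorem 2 of \citet{nevo2021} without a coupling.

\end{document}
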